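\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\title{SHARP BOUNDS FOR THE LOSS OF TIME IN STEPWISE SYNTHESIS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\maketitle

\begin{abstract}
The stepwise synthesis of Korobov, Sklyar and Skoryk stops a single input system $y_i^{(n_i)}=H_i(z,u)$, $i=1,\ldots,m$, one chain of integrators at a time. We find how much slower than the time-optimal control it has to be. We define a number $R(n_1,\ldots,n_m)$ which depends only on the lengths of the chains. For every continuous $H$ the upper limit of the ratio of the two times at the origin is at least $R$, provided that the control is bounded and the feedbacks between which the steps switch have limits at the origin. If $H_1(0,\cdot)$ has finitely many zeros and $m,n_m\ge2$, the bound $R(n_2,\ldots,n_m)$ holds without the assumption on limits. The value $R$ is attained by a polynomial system when each step is made time-optimal. For $m$ chains of a fixed length $r\ge2$ we prove that $R\sim(4m)^{r-1}/r^r$ as $m\to\infty$. Up to absolute constant factors, the largest value of $R$ in dimension $n$ is $(3+2\sqrt2)^{\sqrt n}/\sqrt n$. This order is reached for the lengths $1,3,5,\ldots$
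\end{abstract}

\section{Introduction}\label{s1}
A control system of high dimension is often steered by splitting it into subsystems and treating them in turn. This gives explicit feedback laws, but the subsystems that wait keep moving. In this paper we compute the resulting loss of time for systems of the form
\begin{equation}\label{sys}
y_i^{(n_i)}=H_i(z,u),\quad i=1,\ldots,m,\quad u\in\Omega .
\end{equation}
Here $\Omega\subset\R$ is a compact interval, $z^i=(y_i,\dot y_i,\ldots,y_i^{(n_i-1)})$ is the state of the $i$-th {\it chain}, $z=(z^1,\ldots,z^m)\in\R^n$, and $H=(H_1,\ldots,H_m)$ is continuous.

Korobov, Sklyar and Skoryk \cite{KSS} gave conditions under which a nonlinear system can be brought to this form, and proposed the following {\it stepwise synthesis} for it. Put $M_0=\R^n$ and $M_i=\{z: z^1=0,\ldots,z^i=0\}$. Assume that for each $i$ there are continuous functions $u_i^\pm:M_{i-1}\setminus\{0\}\to\Omega$ and a number $d_i>0$ such that
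\begin{equation}\label{hyp}
H_j(z,u_i^\pm(z))=0\quad(j<i),\qquad \pm H_i(z,u_i^\pm(z))\ge d_i .
\end{equation}
The $i$-th step switches between $u_i^+$ and $u_i^-$ according to the position of $z^i$. It stays in $M_{i-1}$ and ends on $M_i$. The switching surfaces come from the controllability function method \cite{Kor}, which also bounds the duration of each step from above.

Denote by $T(z)$ the total time of such a synthesis from the point $z$, and by $T^*(z)$ the infimum of the times in which measurable controls take $z$ to the origin. {\it The least constant $\rho$ such that $T\le\rho T^*$ will be called the slowdown.} It is not hard to find particular systems with a large slowdown. We ask instead how small it can be made when the system, the coordinates and the functions $u_i^\pm$ are all chosen in the most favourable way.

A small example shows where time is lost. Let $m=n_1=n_2=2$, and let $H=H(u)$ take the values $\pm e_1$ at $u_1^\pm$ and $\pm e_2$ at $u_2^\pm$, where $e_i$ are the unit vectors. Start from
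$$z^1=(7/2,-1),\qquad z^2=(9/2,-3).$$
The input $e_2$ on $[0,3]$, followed by $e_1$ on $[3,4]$, stops both chains. Hence $T^*\le4$. If the first chain is stopped first and as fast as possible, this takes the time $3$. The second chain is then at $(-9/2,-3)$ and needs $9$ more units of time. So $T=12$.

We show that a loss of this kind is present in every system, and that it compounds from step to step. In Section~\ref{s2} we define a number $R=R(n_1,\ldots,n_m)$ and consider right-hand sides that do not depend on the state. We prove that $R$ is exactly the least slowdown over all such systems and all strategies whose steps do not look at later chains. In Section~\ref{s3} we find the growth of $R$. In particular,
$$
R(\underbrace{r,\ldots,r}_m)\sim\frac{(4m)^{r-1}}{r^r}\quad(r\ge2\mbox{ fixed},\ m\to\infty),
$$
$$
\max_{n_1+\cdots+n_m=n}R(n_1,\ldots,n_m)\asymp\frac{(3+2\sqrt2)^{\sqrt n}}{\sqrt n},
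$$
where the maximum is also taken over $m$, and $\asymp$ means equality up to absolute constant factors.

Section~\ref{s4} contains the main result, Theorem~\ref{main}. It carries the lower bound over to the nonlinear system (\ref{sys}) with the feedback of \cite{KSS}. The bound is $R(n_1,\ldots,n_m)$ if the functions $u_i^\pm$ have limits at the origin. It is $R(n_2,\ldots,n_m)$ for arbitrary $u_i^\pm$ if $H_1(0,\cdot)$ has finitely many zeros and $m,n_m\ge2$. Under either assumption, therefore, the lengths $1,3,\ldots,2m-1$ force a slowdown that grows faster than every power of the dimension, and it occurs arbitrarily close to the rest point. In Section~\ref{s5} we return to an example of \cite{KSS}.

Near optimality is compatible with feedback as such. Ancona and Bressan \cite{AB} constructed, under general assumptions, patchy feedbacks that reach a small ball about the origin almost in the optimal time. Worst-case ratios of reach times for integrators were studied in \cite{BXO} for a different restriction, the loss of authority over actuators. We know of no earlier lower bound for the time of a stepwise synthesis. Our tools are classical. The link between time optimality and moments can be found in \cite{KS} (see also \cite{KN}), the bang-bang principle in \cite{HL}, and the facts on Chebyshev polynomials in \cite{Riv}. Choosing the data one piece at a time against a given strategy is the usual adversary method of competitive analysis \cite{BE}.

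\section{Sequential strategies and a problem of moments}\label{s2}
In this section we consider the system
\begin{equation}\label{lin}
y_i^{(n_i)}=v_i,\quad i=1,\ldots,m,\quad v\in K,
\end{equation}
where $K\subset\R^m$ is a convex compact set with $0\in{\rm int}\,K$. If $H=H(u)$, one takes $K={\rm co}\,H(\Omega)$, so that sliding modes are allowed. By the bang-bang principle \cite{HL}, a transfer realized by a control with values in $K$ is also realized, in the same time, by a control whose values are extreme points of $K$.

A {\it sequential strategy} assigns to each initial point $z$ times $0=T_0\le T_1\le\cdots\le T_m=T(z)$ and a measurable control $v(t)\in K$, equal to zero for $t>T_m$, such that for every $i$

(S1) $z^i(t)=0$ for $t\ge T_i$;

(S2) $T_i$ and the restriction of $v$ to $[0,T_i]$ depend only on $z^1(0),\ldots,z^i(0)$.

\noindent No regularity in $z$ is required.

Write the $i$-th chain as $\dot z^i=A_iz^i+b_iv_i$. Let $\cP_r$ be the space of real polynomials of degree less than $r$. Each $p\in\cP_{n_i}$ has a unique representation $p(t)=b_i^*e^{-A_i^*t}c$, and we put $L_x(p)=-(x,c)$ for $x\in\R^{n_i}$. By the variation of constants formula, an input $g$ that vanishes for $t>\tau$ takes the chain from $x$ to zero at the time $\tau$ if and only if
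\begin{equation}\label{mom}
\int_0^\infty g(t)p(t)\,dt=L_x(p)\quad\mbox{for all }p\in\cP_{n_i}.
\end{equation}

For $a\ge0$ and $w\in L^1[0,1]$ put
\begin{equation}\label{psi}
\Psi_r(a,w)=\min\Bigl\{b\ge a:\ \Bigl|\int_0^1wp\,dt\Bigr|\le\int_a^b|p|\,dt\ \mbox{ for all }p\in\cP_r\Bigr\}.
\end{equation}
This number is finite (see Lemma~\ref{cheb}(i) below) and is nondecreasing in $a$ and in $r$. By the Hahn--Banach theorem, the condition in (\ref{psi}) holds if and only if there is a function $g$ on $[a,b]$ such that $|g|\le1$ and $\int_a^bgp\,dt=\int_0^1wp\,dt$ for all $p\in\cP_r$.

To functions $w_1,\ldots,w_m\in L^1[0,1]$ we assign the numbers
\begin{equation}\label{ti}
t_0=0,\qquad t_i=\Psi_{n_i}(t_{i-1},w_i),\quad i=1,\ldots,m,
\end{equation}
and we define
\begin{equation}\label{R}
R(n_1,\ldots,n_m)=\sup\bigl\{t_m:\ |w_1(t)|+\cdots+|w_m(t)|\le1\mbox{ on }[0,1]\bigr\}.
\end{equation}
Clearly $R$ is nondecreasing in each $n_i$, and $R(1,\ldots,1)=1$.

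The extremal system is built as follows. Let $\pm\xi_1,\ldots,\pm\xi_m$ be the zeros of the Chebyshev polynomial $C_{2m}(u)=\cos(2m\arccos u)$. For each zero $\xi$ consider the Hermite--Fej\'er polynomial
$$Q_\xi(u)=(1-\xi u)\Bigl(\frac{C_{2m}(u)}{2m(u-\xi)}\Bigr)^2 .$$
These $2m$ polynomials are nonnegative on $[-1,1]$, their sum is $1$, and $Q_\xi(\xi)=1$ \cite{Riv}. Hence the polynomial system
\begin{equation}\label{ext}
y_i^{(n_i)}=H_i(u):=Q_{\xi_i}(u)-Q_{-\xi_i}(u),\quad i=1,\ldots,m,\quad|u|\le1,
\end{equation}
satisfies $H(0)=0$, $\sum_i|H_i(u)|\le1$ and $H(\pm\xi_i)=\pm e_i$. In particular, (\ref{hyp}) holds with $u_i^\pm=\pm\xi_i$ and $d_i=1$.

\begin{theorem}\label{exact}
Let $R=R(n_1,\ldots,n_m)$.

{\rm(i)} For every $K$, every sequential strategy for {\rm(\ref{lin})} and every $\rho<R$, there is a point $z$ which can be taken to the origin in the time $1$ and satisfies $T(z)>\rho$.

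{\rm(ii)} For the system {\rm(\ref{ext})}, let the $i$-th step switch between $u=\xi_i$ and $u=-\xi_i$ according to the time-optimal synthesis for $y_i^{(n_i)}=\pm1$. This strategy is sequential, and its slowdown equals $R$.
\end{theorem}

\begin{proof}
(i) Take functions $w_i$ admissible in (\ref{R}) with $t_m>\rho$. Denote their positive and negative parts by $w_i^+,w_i^-\ge0$. Put
$$K_i=\{v\in K: v_1=\cdots=v_{i-1}=0\}.$$
Let $h_i^+>0$ and $h_i^-<0$ be the maximum and the minimum of the $i$-th coordinate on $K_i$, attained at points $q_i^+,q_i^-\in K_i$. For a sequence of signs $\nu=(\nu_1,\ldots,\nu_m)$ define
$$
v^\nu(t)=\sum_{j=1}^m\bigl(w_j^+(t)\,q_j^{\nu_j}+w_j^-(t)\,q_j^{-\nu_j}\bigr),\quad0\le t\le1 .
$$
This control has values in $K$, because $K$ is convex and contains $0$. Let $z(\nu)$ be the point which it takes to the origin at the time $1$.

The $i$-th coordinate of $q_j^\pm$ vanishes for $j>i$. Hence $z^i(\nu)$ depends only on $\nu_1,\ldots,\nu_i$. By (S2), so does the time $T_i$ that the strategy assigns to $z(\nu)$. We choose the signs successively so that $T_i\ge t_i$.

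Let $\nu_1,\ldots,\nu_{i-1}$ be chosen, with $T_{i-1}\ge t_{i-1}$. Consider two continuations of this sequence that differ only in $\nu_i$. The $i$-th coordinates of the corresponding controls $v^\nu$ differ by $(h_i^+-h_i^-)w_i$. Let $g^+$ and $g^-$ be the $i$-th coordinates of the controls that the strategy assigns to the two initial points. By (\ref{mom}), the function $g=(g^+-g^-)/(h_i^+-h_i^-)$ satisfies
$$\int_0^\infty gp\,dt=\int_0^1w_ip\,dt,\quad p\in\cP_{n_i}.$$

By (S2), $g=0$ on $[0,T_{i-1}]$. By (S1), after the time $T_{i-1}$ both controls lie in $K_i$ almost everywhere, so $|g|\le1$. Also by (S1), $g=0$ after the larger of the two values of $T_i$. This larger value is therefore at least $\Psi_{n_i}(T_{i-1},w_i)\ge t_i$, and we choose $\nu_i$ accordingly. After $m$ choices we get $T(z(\nu))\ge t_m>\rho$.

(ii) The $i$-th step acts on the $i$-th chain only and is determined by $z^i(T_{i-1})$. Thus the strategy is sequential, and its slowdown is at least $R$ by (i).

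Let $T^*(z)<1$, and let $w(t)=H(u(t))$ take $z$ to the origin at the time $1$. Then $w$ is admissible in (\ref{R}). By (\ref{mom}), the time-optimal $i$-th step ends at $T_i=\Psi_{n_i}(T_{i-1},w_i)$. Hence $T(z)\le R$. Finally, both $T$ and $T^*$ are multiplied by $\varepsilon$ under the dilation
\begin{equation}\label{dil}
\delta_\varepsilon:\ y_i^{(j)}\mapsto\varepsilon^{n_i-j}y_i^{(j)},\quad\varepsilon>0 .
\end{equation}
Therefore $T\le RT^*$ everywhere.
\end{proof}

\section{Growth of the least slowdown}\label{s3}
All estimates of this section are expressed through the function
$$\varphi(s)=2\log\coth\frac s2=2\log\frac{1+e^{-s}}{1-e^{-s}},\quad s>0,$$
which decreases from $+\infty$ to $0$ and satisfies $\varphi(s)\ge4e^{-s}$. Put $\kappa=\log(1+\sqrt2)$, so that $\sinh\kappa=1$ and $e^{2\kappa}=3+2\sqrt2$. Then
\begin{equation}\label{dual}
\varphi(\kappa)=2\kappa,\qquad s\varphi(s)\le2\kappa^2\quad\mbox{for all }s>0 .
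\end{equation}
Indeed, $s'=\varphi(s)/2$ satisfies $\sinh s\,\sinh s'=1$. The Cauchy--Schwarz inequality, applied to the power series of $\sinh$, gives $\sinh^2\sqrt{ss'}\le1$, that is, $ss'\le\kappa^2$.

\subsection{Duration of one step}
We first estimate how large a polynomial can be to the left of an interval on which its integral norm is given.

\begin{lemma}\label{cheb}
Let $0<a<b$, and define $s$ by $\varphi(s)=\log(b/a)$.

{\rm(i)} Every $p\in\cP_r$ satisfies $\displaystyle\max_{[0,a]}|p|\le\frac{e^{rs}}{4a}\int_a^b|p|\,dt$.

{\rm(ii)} There is $p\in\cP_r$ with $\displaystyle\int_a^b|p|\,dt=1$ and $\displaystyle p(t)\ge\frac{e^{rs}}{4b}$ for all $t\le0$.
\end{lemma}

\begin{proof}
From $\coth(s/2)=\sqrt{b/a}$ we get
$$\cosh s=\frac{b+a}{b-a},\quad\sinh s=\frac{2\sqrt{ab}}{b-a},\quad e^s=\frac{(\sqrt a+\sqrt b)^2}{b-a}.$$
Put $x(t)=(a+b-2t)/(b-a)$. Write $p(t)=\sum_{k=1}^rc_kU_{k-1}(x(t))$, where $U_{k-1}(\cos\theta)=\sin k\theta/\sin\theta$. Then
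$$J:=\frac2{b-a}\int_a^b|p|\,dt=\int_0^\pi\Bigl|\sum_{k=1}^rc_k\sin k\theta\Bigr|\,d\theta .$$
Hence $|c_k|\le J$ for all $k$. The sine series of ${\rm sign}\sin r\theta$ contains only the frequencies $r,3r,\ldots$ Integration against this function gives the Korkin--Zolotarev inequality $|c_r|\le J/2$.

The polynomials $U_{k-1}$ are positive and nondecreasing on $[1,\infty)$, and $U_{k-1}(\cosh s)=\sinh ks/\sinh s$. For $0\le t\le a$ we have $1\le x(t)\le\cosh s$, so
$$
|p(t)|\le\frac{Je^{rs}}{2\sinh s}\Bigl(\frac12+\sum_{j\ge1}e^{-js}\Bigr)
=\frac{Je^{rs}\coth(s/2)}{4\sinh s}=\frac{e^{rs}}{4a}\int_a^b|p|\,dt .
$$
This proves (i). For (ii) take $p(t)=U_{r-1}(x(t))/(b-a)$. Then $\int_a^b|p|\,dt=1$, and for $t\le0$
$$p(t)\ge\frac{\sinh rs}{(b-a)\sinh s}\ge\frac{e^{(r-1)s}}{b-a}=\frac{e^{rs}}{(\sqrt a+\sqrt b)^2}\ge\frac{e^{rs}}{4b}.$$
\end{proof}

\begin{lemma}\label{rec}
Let $t_i$ be defined by {\rm(\ref{ti})}, and let $0\le k\le m$.

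{\rm(i)} Suppose that $\int_0^1|w_i|\,dt\le\mu_i$ for $i>k$. Take $a_k\ge\max\{1,t_k,\mu_{k+1},\ldots,\mu_m\}$ and put
\begin{equation}\label{up}
s_i=\frac1{n_i}\log\frac{4a_{i-1}}{\mu_i},\qquad a_i=a_{i-1}e^{\varphi(s_i)},\quad i>k
\end{equation}
(with $a_i=a_{i-1}$ if $\mu_i=0$). Then $t_m\le a_m$.

{\rm(ii)} Suppose that $t_k>\theta$, where $0<\theta\le1$, and that for $i>k$ the function $w_i$ is the indicator of a subinterval of $[0,\theta]$ of length $\mu>0$. Put $\ell_i=\log\bigl(4(t_i-\theta)/\mu\bigr)$. Then
\begin{equation}\label{low}
\ell_i>0,\qquad\ell_i-\ell_{i-1}\ge\varphi(\ell_i/n_i),\quad i>k .
\end{equation}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{cheb}(i) to the interval $[a_{i-1},a_i]$. Since $a_{i-1}\ge1$ and $\mu_ie^{n_is_i}=4a_{i-1}$, we get $\Psi_{n_i}(a_{i-1},w_i)\le a_i$. By induction, $t_i\le a_i$.

(ii) Taking $p=1$ in (\ref{psi}), we see that $t_i>t_{i-1}$. Use Lemma~\ref{cheb}(ii) with $a=t_{i-1}-\theta$ and $b=t_i-\theta$, so that $\varphi(s)=\ell_i-\ell_{i-1}$. Substituting $p(t-\theta)$ in (\ref{psi}) gives $\mu e^{n_is}\le4b$. Thus $0<s\le\ell_i/n_i$, and (\ref{low}) follows because $\varphi$ decreases.
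\end{proof}

\subsection{Accumulation of the delays}
Denote by $R_{m,r}$ the value of $R$ for $m$ chains of length $r$.

\begin{theorem}\label{growth}
{\rm(a)} For fixed $r\ge2$ and $m\to\infty$,
$$R_{m,r}=(1+o(1))\,\frac{(4m)^{r-1}}{r^r}.$$

{\rm(b)} For fixed $m\ge2$ and $r\to\infty$, $R_{m,r}=r^{2(m-1)+o(1)}$.

{\rm(c)} If $r\to\infty$ and $m/r\to\gamma\in(0,\infty)$, then $r^{-1}\log R_{m,r}\to G^{-1}(\gamma)$, where $G(x)=\int_0^xds/\varphi(s)$.

{\rm(d)} There is an absolute constant $C$ such that, for all lengths with $n_1+\cdots+n_m=n$,
$$R(n_1,\ldots,n_m)\le C\,\frac{(3+2\sqrt2)^{\sqrt n}}{\sqrt n}.$$
For the lengths $1,3,\ldots,2m-1$, whose sum is $n=m^2$,
$$R(1,3,\ldots,2m-1)\ge\frac{(1+\sqrt2)^{2m-1}}{16m}.$$
\end{theorem}

For an arbitrary $n$, take $m=\lfloor\sqrt n\rfloor$ and lengthen the last chain. Then (d) gives the order of the maximum of $R$ stated in the introduction.

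\begin{proof}
{\it Lower bounds in} (b)--(d). Let $w_1$ be the indicator of $[1/2,1]$. Let $w_2,\ldots,w_m$ be the indicators of disjoint subintervals of $[0,1/4]$ of length $\mu=1/(4m)$. Taking $p=1$ gives $t_1\ge1/2$. So (\ref{low}) holds with $k=1$ and $\theta=1/4$, and
\begin{equation}\label{start}
\ell_1\ge\log4m,\qquad R\ge t_m\ge e^{\ell_m}/(16m).
\end{equation}

For (d), let $n_i=2i-1$. We show that $\ell_i\ge\kappa n_i$. This holds for $i=1$ by (\ref{start}). If it held for $i-1$ and failed for $i$, then (\ref{low}) and (\ref{dual}) would give
$$\ell_i\ge\kappa n_{i-1}+\varphi(\kappa)=\kappa n_i,$$
a contradiction. Now (\ref{start}) gives the required bound.

For (b), we sum (\ref{low}) and use $\coth x\ge1/x$. This gives $\ell_m\ge2(m-1)\log(2r/\ell_m)$, whence $\ell_m\ge(2(m-1)-o(1))\log r$.

For (c), put $x_i=\ell_i/r$, so that $x_i-x_{i-1}\ge\varphi(x_i)/r$. Suppose that $x_m\le x$ along a subsequence. Cut $[0,x]$ into $J$ equal parts. At most $J$ of the intervals $(x_{i-1},x_i)$ contain a point of division, and the $j$-th part contains at most $rx/(J\varphi(jx/J))$ of them. Thus
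$$m-1\le J+r\sum_{j=1}^J\frac{x}{J\varphi(jx/J)} .$$
Divide by $r$, and let $r\to\infty$ and then $J\to\infty$. We get $\gamma\le G(x)$. Together with (\ref{start}), this shows that $\liminf r^{-1}\log R_{m,r}\ge G^{-1}(\gamma)$.

{\it Lower bound in} (a). To get the exact constant we need $\theta$ close to $1$. Fix $0<\eta<1/3$ and an integer $k\ge\eta^{-2}$. Split $[1-\eta,1]$ into $k$ equal intervals, and let $w_1,\ldots,w_k$ be their indicators. Then $t_k>1-2\eta$. Otherwise the polynomial $p=t-t_{i-1}$ would give $(t_i-t_{i-1})^2/2\ge\eta^2/k$ for all $i\le k$, and hence $t_k\ge\eta\sqrt{2k}>1$.

Now apply Lemma~\ref{rec}(ii) with $\theta=1-3\eta$, $\mu=\theta/m$ and disjoint intervals. Put $x_i=e^{\ell_i/r}$. For $i>k$ we have $x_i>1$ and $r\log(x_i/x_{i-1})\ge4/x_i$, that is,
$$x_i-x_{i-1}\ge x_i\bigl(1-e^{-4/(rx_i)}\bigr).$$
The right-hand side is a positive increasing function of $x_i$, independent of $m$, with the limit $4/r$ at infinity. Hence $x_m\ge(1-o(1))4m/r$, and
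$$R_{m,r}\ge\frac\mu4\,x_m^r\ge(1-3\eta-o(1))\frac{(4m)^{r-1}}{r^r}.$$
It remains to let $\eta\to0$.

In the rest of the proof, $w_1,\ldots,w_m$ are arbitrary functions admissible in (\ref{R}), and we use Lemma~\ref{rec}(i).

{\it Upper bound in} (a). Take $k=0$ and $\mu_i=\int_0^1|w_i|\,dt$, so that $\sum\mu_i\le1$. Fix $\eta>0$. Choose $a_0=a_0(r,\eta)\ge1$ so large that
$$e^{\varphi(s)/r}\le1+(1+\eta)\frac4r\,e^{-s}\quad\mbox{for }s\ge r^{-1}\log4a_0 .$$
Then (\ref{up}) gives $a_i^{1/r}\le a_{i-1}^{1/r}+(1+\eta)\frac4r(\mu_i/4)^{1/r}$. By H\"older's inequality, $\sum\mu_i^{1/r}\le m^{1-1/r}$. Therefore
$$a_m^{1/r}\le a_0^{1/r}+(1+\eta)\frac{(4m)^{1-1/r}}r .$$
Let $m\to\infty$ and then $\eta\to0$.

{\it Upper bound in} (b). Since $|w_1|\le1$, we have $t_1\le1$. Take $k=1$, $a_1=1$ and $\mu_i=1$. Then $s_i\ge1/r$, so $a_m\le e^{(m-1)\varphi(1/r)}\le(2r+1)^{2(m-1)}$.

{\it Upper bound in} (c). Take $k=0$, $a_0=1$ and $\mu_i=1$, and put $x_i=r^{-1}\log4a_i$. Then
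$$x_i-x_{i-1}=\varphi(x_{i-1})/r\le\delta:=\varphi(1/r)/r,$$
and $\delta\to0$. Extend $G$ by zero to negative arguments. Since $G'$ is nondecreasing and $x_i-\delta\le x_{i-1}$, we have $G(x_i-\delta)-G(x_{i-1}-\delta)\le1/r$. Hence $G(x_m-\delta)\le G(x_0)+m/r\to\gamma$, as required.

{\it Upper bound in} (d). Take $k=0$, $a_0=1$ and $\mu_i=\int_0^1|w_i|\,dt$, and omit the indices with $\mu_i=0$. Put $f_i=\varphi(s_i)$, $F_i=\log a_i=f_1+\cdots+f_i$ and $F=F_m$. By (\ref{up}),
\begin{equation}\label{ns}
n_is_i=F_{i-1}+\log(4/\mu_i)\ge1 .
\end{equation}
We claim that, with an absolute constant $C_1$,
\begin{equation}\label{claim}
f_i\Bigl(n_is_i+\frac{f_i}2+\log f_i\Bigr)\le2\kappa^2n_i+C_1f_i .
\end{equation}
The function $\varphi^{-1}(f)$ decays exponentially as $f\to\infty$. So there is $f_*\ge1$ such that $\varphi^{-1}(f)\,f\,(1+f/2+\log f)\le2\kappa^2$ for $f\ge f_*$. If $f_i\ge f_*$, then (\ref{claim}) follows from this inequality and from $n_is_i\ge1$. If $f_i<f_*$, it follows from (\ref{dual}) with $C_1=f_*/2+\log f_*$.

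Substitute (\ref{ns}) in (\ref{claim}) and sum over $i$. We have $\sum f_i(F_{i-1}+f_i/2)=F^2/2$. By Jensen's inequality and $\sum\mu_i\le1$, we also have $\sum f_i\log(f_i/\mu_i)\ge F\log F$. Consequently,
$$F^2+2F(\log F-C_1)\le x^2,\qquad x:=2\kappa\sqrt n .$$
If $F\le x/2$, then $e^F\le e^x/x$. Otherwise put $B=\log(x/2)-C_1$. Then $(F+B)^2\le x^2+B^2$, so
$$F\le x-B+\frac{B^2}{2x}=x-\log x+O(1).$$
In both cases $t_m\le e^F=O(e^x/x)$, which is the required estimate.
\end{proof}

{\it Remark.} If $a_0$ and all $\mu_i$ in (\ref{up}) are multiplied by $\Lambda\ge1$, then so are all $a_i$. Hence the upper bounds in (a) and (d), multiplied by $\Lambda$, hold for $t_m$ whenever $\sum_i|w_i(t)|\le\Lambda$.

\section{Main result}\label{s4}
We return to the system (\ref{sys}) under the conditions (\ref{hyp}), and recall the feedback of \cite{KSS}. Put
$$N_i(\Theta)=\int_0^\Theta\Bigl(1-\frac t\Theta\Bigr)e^{-A_it}b_ib_i^*e^{-A_i^*t}\,dt,$$
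and fix $0<\alpha_i\le2d_i^2/(N_i^{-1}(1)b_i,b_i)$. For $x\in\R^{n_i}\setminus\{0\}$, let $\Theta_i(x)$ be the positive root of $2\alpha_i\Theta=(N_i^{-1}(\Theta)x,x)$, and put
$$\sigma_i(x)=b_i^*N_i^{-1}(\Theta_i(x))\,x .$$
Both functions are smooth for $x\ne0$, and $\Theta_i$ is continuous if we set $\Theta_i(0)=0$.

As in \cite{KSS}, solutions are taken in the sense of Filippov \cite{Fil}. Thus a {\it stepwise trajectory} is a solution with times $0=T_0\le\cdots\le T_m$ such that $z(t)\in M_{i-1}\setminus M_i$ on $[T_{i-1},T_i)$, $z(T_i)\in M_i$, and almost everywhere on this interval the vector $v=(y_1^{(n_1)},\ldots,y_m^{(n_m)})$ satisfies
\begin{equation}\label{relay}
\begin{array}{ll}
v=H(z,u_i^-(z))&\mbox{if }\sigma_i(z^i)>0,\\[2pt]
v=H(z,u_i^+(z))&\mbox{if }\sigma_i(z^i)<0,\\[2pt]
v\in{\rm co}\{H(z,u_i^-(z)),H(z,u_i^+(z))\}&\mbox{if }\sigma_i(z^i)=0 .
\end{array}
\end{equation}
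Let $T(z)$ be the infimum of $T_m$ over the stepwise trajectories that start at $z$, with $T(z)=\infty$ if there are none.

We use the following fact from \cite[proof of Lemma 3.1]{KSS}. If the input of the $i$-th chain is at most $-d_i$ where $\sigma_i>0$ and at least $d_i$ where $\sigma_i<0$, then $\frac d{dt}\Theta_i(z^i)\le-1$ as long as $z^i\ne0$. In particular,
\begin{equation}\label{theta}
\Theta_i(z^i(t))\ge T_i-t,\quad T_{i-1}\le t\le T_i .
\end{equation}

\begin{theorem}\label{main}
Let $H$ be continuous, let $\Omega$ be a compact interval, and let continuous functions $u_i^\pm:M_{i-1}\setminus\{0\}\to\Omega$ satisfy {\rm(\ref{hyp})}.

{\rm(i)} If all $u_i^\pm(z)$ have limits as $z\to0$, then
$$\limsup_{z\to0}\frac{T(z)}{T^*(z)}\ge R(n_1,\ldots,n_m).$$

{\rm(ii)} If $m\ge2$, $n_m\ge2$ and $H_1(0,\cdot)$ has finitely many zeros in $\Omega$, then, with no assumption on limits,
$$\limsup_{z\to0}\frac{T(z)}{T^*(z)}\ge R(n_2,\ldots,n_m).$$
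\end{theorem}

\begin{proof}
Put $k=1$ in the case (i) and $k=2$ in the case (ii). In both cases $u_i^\pm$ has a limit $\bar u_i^\pm$ at the origin for $i\ge k$. Indeed, in the case (ii) punctured balls in $M_{i-1}$ are connected, because $\dim M_{i-1}\ge n_m\ge2$. So the set of limit values of $u_i^\pm$ at the origin is a nonempty compact interval. By (\ref{hyp}) it consists of zeros of $H_1(0,\cdot)$, and hence it is a point.

{\it The limit system.} Put $v_i^\pm=H(0,\bar u_i^\pm)$ for $i\ge k$. The first $i-1$ coordinates of $v_i^\pm$ vanish, and its $i$-th coordinate $h_i^\pm$ satisfies $\pm h_i^\pm\ge d_i$. Let $K$ be the convex hull of these vectors in the space of the coordinates $k,\ldots,m$. A linear form whose last nonzero coefficient has the index $i$ takes values of opposite signs at $v_i^+$ and $v_i^-$. Hence $0\in{\rm int}\,K$.

Consider the system (\ref{lin}) for the chains $k,\ldots,m$, with the rule (\ref{relay}) in which $H(z,u_i^\pm(z))$ is replaced by $v_i^\pm$. We show that this rule defines a sequential strategy. On the $i$-th step, $x=z^i$ satisfies the closed equation
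$$\dot x=A_ix+b_ih_i^\mp\quad\mbox{for }\pm\sigma_i(x)>0 .$$
Its Filippov solutions exist and reach zero, since $\dot\Theta_i\le-1$.

Implicit differentiation shows that the derivative of $\Theta_i$ in the direction $b_i$ is a multiple of $\sigma_i$. Therefore, at a point $x\ne0$ with $\sigma_i(x)=0$, the derivative of $\sigma_i$ in this direction equals $(N_i^{-1}(\Theta_i(x))b_i,b_i)>0$. So the switching surface is smooth, and at each of its points $\dot\sigma_i$ is strictly larger for the input $h_i^+$ than for $h_i^-$. Consequently, at least one of the two fields points strictly towards the surface from its own side. For piecewise smooth fields this condition implies forward uniqueness \cite[\S10, Theorem 2]{Fil}.

Thus $z^i(T_{i-1})$ determines the duration of the step and the $i$-th coordinate of the control. This coordinate determines the whole control, which lies on the segment $[v_i^-,v_i^+]$. Now (S2) follows by induction on $i$, and (S1) follows from the form of $v_i^\pm$. Denote the total time of this strategy by $\bar T$.

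Fix $0<\rho<R(n_k,\ldots,n_m)$. By Theorem~\ref{exact}(i) and the bang-bang principle, there are a point $\bar z\in M_{k-1}$ and a measurable control $\bar u(t)$ with values among the $\bar u_i^\pm$ such that $\bar T(\bar z)>\rho$ and the input $H(0,\bar u(t))$ takes $\bar z$ to the origin at the time $1$. Note that $\bar z\ne0$.

{\it Change of scale.} With the dilation (\ref{dil}), the substitution $\zeta(t)=\delta_\varepsilon^{-1}z(\varepsilon t)$ turns (\ref{sys}) into the same chains with the right-hand side $H(\delta_\varepsilon\zeta,u)$. As $\varepsilon\to0$, this right-hand side tends to $H(0,u)$ uniformly for bounded $\zeta$ and $u\in\Omega$. Since $H$ is bounded near $\{0\}\times\Omega$, rescaled solutions with bounded initial or final data are uniformly bounded and uniformly Lipschitz on a fixed time interval for small $\varepsilon$.

From $N_i(\varepsilon\Theta)=\varepsilon^{-1}\delta_\varepsilon N_i(\Theta)\delta_\varepsilon$ we obtain $\Theta_i(\delta_\varepsilon x)=\varepsilon\Theta_i(x)$ and $\sigma_i(\delta_\varepsilon x)=\sigma_i(x)$. Hence the substitution preserves the switching surfaces and the inequality (\ref{theta}).

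Solve the rescaled system backwards from $\zeta(1)=0$ with the control $\bar u$, and denote $\zeta(0)$ by $z_\varepsilon$. Then
\begin{equation}\label{fast}
z_\varepsilon\to\bar z,\qquad T^*(\delta_\varepsilon z_\varepsilon)\le\varepsilon .
\end{equation}

{\it Passage to the limit.} Suppose that $T(\delta_\varepsilon z_\varepsilon)<\rho\varepsilon$ along a sequence $\varepsilon\to0$. Take rescaled stepwise trajectories from $z_\varepsilon$ of duration less than $\rho$, and extend them by zero to $[0,\rho]$. Along a subsequence they converge uniformly to a function $\zeta$ with $\zeta(0)=\bar z$, and the ends of their steps converge to times $0=\tau_0\le\tau_1\le\cdots\le\tau_m\le\rho$.

If $k=2$, then $\tau_1\le\Theta_1(\bar z^1)=0$ by (\ref{theta}). So $\tau_{k-1}=0$ in both cases. Let $i\ge k$. We have $\zeta(t)\in M_i$ for $t\ge\tau_i$, while (\ref{theta}) gives $\zeta^i(t)\ne0$ on $[\tau_{i-1},\tau_i)$.

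On the $i$-th step the inputs of the approximating trajectories are within $o(1)$ of the segment $[v_i^-,v_i^+]$. Hence the input of $\zeta$ lies on this segment almost everywhere in $(\tau_{i-1},\tau_i)$. Near a time at which $\pm\sigma_i(\zeta^i)>0$, these inputs converge uniformly to $v_i^\mp$. Thus $\zeta$ is a stepwise trajectory of the limit system. By uniqueness, $\bar T(\bar z)=\tau_m\le\rho$, a contradiction.

Therefore $T(\delta_\varepsilon z_\varepsilon)\ge\rho\varepsilon$ for all small $\varepsilon$. In view of (\ref{fast}), the upper limit in the theorem is at least $\rho$.
\end{proof}

The times $T$ and $T^*$ do not depend on coordinates, so the theorem applies whichever change of variables has produced the form (\ref{sys}). Theorem~\ref{growth} and the inequality $R(3,5,\ldots,2m-1)\ge R(1,3,\ldots,2m-3)$ give the following explicit bounds.

\begin{corollary}\label{cor}
Under the assumptions of either part of Theorem~{\rm\ref{main}}, the upper limit of $T/T^*$ at the origin is at least
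$$
\begin{array}{ll}
(1-o(1))\,(4m)^{r-1}/r^r&\mbox{if all }n_i=r\ge2,\ r\mbox{ is fixed and }m\to\infty,\\[4pt]
c\,(3+2\sqrt2)^{\sqrt n}/\sqrt n&\mbox{if }n_i=2i-1\mbox{ for all }i .
\end{array}
$$
The term $o(1)$ depends only on $m$ and $r$, and $c>0$ is an absolute constant.
\end{corollary}

The synthesis of Theorem~\ref{exact}(ii) attains the first bound asymptotically and the second up to a constant factor. It uses time-optimal switching. If the surfaces $\sigma_i=0$ are kept, the additional loss is at most quadratic in the length of the longest chain.

\begin{theorem}\label{own}
Consider the system {\rm(\ref{ext})} with the rule {\rm(\ref{relay})}, where $u_i^\pm=\pm\xi_i$ and $\alpha_i=2/(N_i^{-1}(1)b_i,b_i)$. Its slowdown satisfies the upper bounds of Theorem~{\rm\ref{growth}(a)} and {\rm(d)} multiplied by $\Lambda=2\max_in_i^2$.
\end{theorem}

\begin{proof}
Fix $i$ and put $r=n_i$. The definition of $N_i$ gives
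$$(N_i^{-1}(\tau)x,x)=\max_{0\ne p\in\cP_r}\frac{L_x(p)^2}{\int_0^\tau(1-t/\tau)p^2\,dt},$$
and this quantity is nonincreasing in $\tau$.

Expansion in Legendre polynomials shows that $\max_Ip^2\le r^2|I|^{-1}\int_Ip^2\,dt$ on any interval $I$. For $I=[0,1/2]$ we get $p(0)^2\le4r^2\int_0^1(1-t)p^2\,dt$. Since $L_{b_i}(p)=-p(0)$, it follows that $2\alpha_i\ge r^{-2}$. For $I=[0,\tau]$ we see that the set where $1-t/\tau\le1/(2r^2)$ carries at most half of $\int_0^\tau p^2\,dt$. Hence
$$2\alpha_i\tau\int_0^\tau\Bigl(1-\frac t\tau\Bigr)p^2\,dt\ge\frac{\tau}{4r^4}\int_0^\tau p^2\,dt\ge\Bigl(\frac1\Lambda\int_0^\tau|p|\,dt\Bigr)^2 .$$
Therefore $\Theta_i(x)\le\tau$ whenever $\Lambda|L_x(p)|\le\int_0^\tau|p|\,dt$ for all $p\in\cP_r$.

Let $w(t)=H(u(t))$ take $z$ to the origin at the time $1$. Along the stepwise trajectory the $i$-th chain has zero input before $T_{i-1}$. So for $x=z^i(T_{i-1})$ we have $L_x(p)=\int_0^1w_i(t)p(t-T_{i-1})\,dt$. By (\ref{theta}),
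$$T_i\le T_{i-1}+\Theta_i(x)\le\Psi_{n_i}(T_{i-1},\Lambda w_i).$$
It remains to use the remark after Theorem~\ref{growth} and the homogeneity of $T$ and $T^*$.
\end{proof}

Theorems~\ref{exact}(ii) and \ref{own} use only the properties of $H$ listed after (\ref{ext}). They also hold if the $H_i$ are smooth odd functions with disjoint supports, $|H_i|\le1$ and $H_i(\xi_i)=1$. For such a system every sliding velocity is produced by an ordinary value of $u$.

\section{Examples}\label{s5}
In both examples all chains have the same length $r$, so that linear changes of the variables $y_1,\ldots,y_m$ preserve the form (\ref{sys}).

\subsection{Switching that depends on the whole state}
Some restriction besides (S1) is needed for a lower bound, since a time-optimal control satisfies (S1) with $T_1=\cdots=T_m$. In the following symmetric case, however, (S2) can be replaced by the use of two control values on each step.

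Let $H=H(u)$, and let constants $u_i^\pm$ satisfy (\ref{hyp}) and $H(u_i^-)=-H(u_i^+)$. Allow the $i$-th step to switch or slide between $u_i^+$ and $u_i^-$ in any way, with full knowledge of the state. After a linear change of variables, $H(u_i^\pm)=\pm e_i$.

Take $w$ admissible in (\ref{R}), and let $z$ be the point which this input stops at the time $1$. Then $T^*(z)\le1$ by the bang-bang principle. The $i$-th chain receives an input only on $[T_{i-1},T_i]$, so (\ref{mom}) gives $T_i\ge\Psi_r(T_{i-1},w_i)$. Thus the slowdown is again at least $R_{m,r}$. We do not know the least slowdown for unrestricted switching when the symmetry is dropped.

\subsection{Odd powers of the control}
Consider the system
$$y_k^{(r)}=u^{2k-1},\quad k=1,\ldots,m,\quad|u|\le1,\quad m\ge2 .$$
For $r=1$ it is treated in \cite[Section 5.2]{KSS}. Each step uses one pair of values $\pm\lambda_j$, where $0<\lambda_1<\cdots<\lambda_m\le1$. Let $P_j$ be the odd polynomial of degree at most $2m-1$ which equals $1$ at $\lambda_j$ and $0$ at the other $\lambda_k$. In suitable linear coordinates the system reads $\eta_j^{(r)}=P_j(u)$.

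Take the point which a constant control $u$ stops at the time $1$. By (\ref{mom}) with $p=1$, the step that uses $\pm\lambda_j$ lasts at least $|P_j(u)|$. The first choice made in \cite{KSS} is $\lambda_j=j/m$. Put $\omega(x)=\prod_{k=-m}^m(x-k)$ and $x=m-1/2$. Then
$$|P_1(x/m)|=\frac{2|\omega(x)|}{|\omega'(1)|(x^2-1)}\ge\frac{(2m-1)!}{2m^2(m+1)!\,(m-1)!}=\frac1{4m^3}\binom{2m}{m-1}.$$
So for these values the slowdown is at least $4^{m-o(m)}$, for every $r$ and every rule of switching.

Now let $\lambda_j$ be the positive zeros of $C_{2m}$. Each $P_j$ is the difference of the Lagrange polynomials of the nodes $\lambda_j$ and $-\lambda_j$. The bound for the Lebesgue constant of the Chebyshev nodes \cite{Riv} gives $\sum_j|P_j(u)|\le1+\frac2\pi\log2m$ on $[-1,1]$. By the remark after Theorem~\ref{growth}, time-optimal steps then have the slowdown $O(m^{r-1}\log m)$ for fixed $r\ge2$. Thus a change of the control values reduces the loss from exponential to polynomial. By Theorems~\ref{exact} and \ref{growth}, no sequential strategy reduces it below $(1-o(1))(4m)^{r-1}/r^r$.

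\end{document}
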